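\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\combucb}{{\tt CombUCB1}}
\newcommand{\etal}{\emph{et al.}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}

\title{A Short Proof of the Tight Regret Bounds\\ for Stochastic Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stochastic combinatorial semi-bandit, an agent repeatedly picks a feasible set of at most $K$ out of $L$ items, sees their random weights, and earns the total. Kveton, Wen, Ashkan, and Szepesv\'ari proved that the $n$-step regret of $\combucb$ is $O(K L (1/\Delta) \log n)$, where $\Delta$ is the smallest gap, and also $O(\sqrt{K L n \log n})$. Their proof uses an infinite family of events. The simplest later proof that we know uses reverse amortization and a sampling threshold for each item. We give a proof that needs none of these. We bound the regret from above and from below by the numbers of times that the items are chosen, and apply the Cauchy--Schwarz inequality once. This yields both theorems for the same algorithm, with the same item-specific gaps and the same additive term. The leading constants drop from $534$ and $47$ to $24$ and $5$.
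\end{abstract}

\section{Introduction}
\label{sec:introduction}

A \emph{stochastic combinatorial semi-bandit} \cite{gai12,chen13} models the repeated solution of a linear combinatorial problem, such as finding a best path or matching, whose random coefficients have unknown means. There are $L$ items, a solution consists of at most $K$ of them, and the agent sees the weights of only those items that it uses.

The standard optimistic algorithm for this problem, $\combucb$, is due to Gai \etal~\cite{gai12}. Chen \etal~\cite{chen13} bounded its regret by $O(K^2 L (1/\Delta) \log n)$. The main theorem of Kveton \etal~\cite[Theorem 5]{kveton15} replaces $K^2$ by $K$, which is optimal. The difficulty is that a suboptimal solution may look attractive because of one very uncertain item, many slightly uncertain items, or anything in between. Kveton \etal\ separate these cases by an infinite sequence of events. Wang and Chen \cite{wang17} found a shorter argument, which in each step shifts the regret from the items that have passed a sampling threshold to those that have not.

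Our contribution is a proof in which these cases never arise. We do not ask when an item has been sampled often enough. Let $\hat{R}$ be the regret in the steps where the confidence intervals hold, and let $N_e$ be the number of these steps that use a suboptimal item $e$. Adding up the confidence radii, and adding up the gaps, we get:
\begin{align*}
  \frac{1}{K} \sum_e \Delta_{e,\min} N_e \ \leq \ \hat{R} \ \leq \ \sum_e \sqrt{24 N_e \log n}\,,
\end{align*}
where $\Delta_{e,\min}$ is the smallest gap of a solution that contains $e$. The left side is linear in the counts and the right side grows like their square roots, so $\hat{R}$ cannot be large. The Cauchy--Schwarz inequality turns this observation into the theorem. Arguments of this type are called \emph{self-bounding} and are well known for other algorithms \cite{jaksch10,wei18,zimmert19,zimmert21}. Our point is that such an argument, applied to the realized counts of $\combucb$, replaces the entire combinatorial part of its analysis.

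Section~\ref{sec:setting} defines the problem and the algorithm, and Section~\ref{sec:summary} lists the results. Section~\ref{sec:upper} contains the whole proof, which uses no probabilistic bound other than Hoeffding's inequality. Section~\ref{sec:lower} recalls why the bounds are tight, and Section~\ref{sec:related} compares the proof with earlier ones. Section~\ref{sec:extensions} gives a refinement and Section~\ref{sec:conclusions} concludes.

\section{Setting}
\label{sec:setting}

We keep the model and notation of \cite{kveton15}. An instance consists of a \emph{ground set} $E = \{1, \dots, L\}$, a family $\Theta \subseteq 2^E$ of \emph{solutions} whose union is $E$, and a distribution $P$ on $[0,1]^E$ with mean $\bar{w}$. The coordinates may be arbitrarily dependent under $P$. We write $K = \max_{A \in \Theta} |A|$ and $f(A, w) = \sum_{e \in A} w(e)$.

The weight vectors $w_1, w_2, \dots$ are drawn independently from $P$. In step $t$, the agent uses its past observations to pick $A_t \in \Theta$. It then earns $f(A_t, w_t)$ and sees $w_t(e)$ for $e \in A_t$. Let $A^\ast$ maximize $f(A, \bar{w})$ over $\Theta$. As in \cite{kveton15}, we take $A^\ast$ to be unique, and we remove this assumption at the end of Section~\ref{sec:upper}. The \emph{gap} of a solution $A$ is $\Delta_A = f(A^\ast, \bar{w}) - f(A, \bar{w}) \in [0, K]$, and $\Delta$ is the smallest positive gap. The \emph{suboptimal items} and their gaps are:
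\begin{align*}
  \tilde{E} = E \setminus A^\ast\,, \qquad
  \Delta_{e,\min} = \min \{\Delta_A : A \in \Theta, \ e \in A, \ \Delta_A > 0\} \quad (e \in \tilde{E})\,.
\end{align*}
Since $A_t$ is independent of $w_t$, the \emph{expected cumulative regret} is:
\begin{align*}
  R(n) = \EE{\sum_{t=1}^n \big(f(A^\ast, w_t) - f(A_t, w_t)\big)} = \EE{\sum_{t=1}^n \Delta_{A_t}}\,.
\end{align*}

\subsection{Algorithm}

Let $T_t(e)$ be the number of recorded observations of item $e$ after step $t$, and let $\hat{w}_s(e)$ be the average of the first $s$ of them. Let $t_0$ be the first step after the initialization. In each step $t \geq t_0$, $\combucb$ computes:
\begin{align*}
  U_t(e) = \hat{w}_{T_{t-1}(e)}(e) + c_{t-1, T_{t-1}(e)}\,, \qquad \text{where} \quad
  c_{t,s} = \sqrt{\frac{1.5 \log t}{s}}\,.
\end{align*}
It obtains a maximizer $A_t$ of $f(A, U_t)$ over $\Theta$ from an optimization oracle, plays it, and records $w_t(e)$ for every $e \in A_t$.

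\subsection{Initialization}

While some item is unseen, the algorithm plays a solution with the largest number of unseen items. This phase does not depend on the weights and takes $t_0 - 1 \leq L$ steps. Only the latest observation of each item in this phase is recorded, so $T_{t_0 - 1}(e) = 1$. It follows that $1 \leq T_{t-1}(e) \leq t - 1$ for all $t \geq t_0$.

Both during and after the initialization, whether $w_t(e)$ is recorded is determined before $w_t$ is drawn. The recorded observations of $e$ therefore form an i.i.d.\ sequence with mean $\bar{w}(e)$. As usual, we continue this sequence with independent draws if it is finite, so that $\hat{w}_s(e)$ is defined for all $s \geq 1$.

\section{Summary of Main Results}
\label{sec:summary}

We prove a gap-dependent and a gap-free bound on $R(n)$. The table compares their leading terms with those in \cite{kveton15}. All four bounds hold for every instance and every $n \geq 1$, and all have the additive term $(\pi^2/3 + 1) K L$.

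\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
  \hline
  Leading term & Constant in \cite{kveton15} & Constant here \\ \hline
  $\sum_{e \in \tilde{E}} (K / \Delta_{e,\min}) \log n$ & $534$ (Theorem 5) & $24$ (Theorem~\ref{thm:gap}) \\
  $\sqrt{K L n \log n}$ & $47$ (Theorem 6) & $5$ (Theorem~\ref{thm:free}) \\ \hline
\end{tabular}
\end{center}

Theorem~\ref{thm:gap} also implies the remaining upper bounds in \cite{kveton15}, their Theorems 2--4. Their Theorem 1 says that $\combucb$ is computationally and sample efficient. It follows as well, because the algorithm makes one oracle call per step and our bounds match those in Section~\ref{sec:lower}, up to a constant and $O(\sqrt{\log n})$ respectively.

\section{$O(K)$ Upper Bounds}
\label{sec:upper}

We start with the gap-dependent bound.

\begin{theorem}
\label{thm:gap}
For every instance and every $n \geq 1$, $\combucb$ satisfies:
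\begin{align*}
  R(n) \leq \sum_{e \in \tilde{E}} K \frac{24}{\Delta_{e,\min}} \log n + \left(\frac{\pi^2}{3} + 1\right) K L\,.
\end{align*}
\end{theorem}

Call a step $t \in \{t_0, \dots, n\}$ \emph{good} if $|\hat{w}_{T_{t-1}(e)}(e) - \bar{w}(e)| \leq c_{t-1, T_{t-1}(e)}$ for all $e \in E$. Let $G$ be the set of good steps, and define:
\begin{align*}
  \hat{R} = \sum_{t \in G} \Delta_{A_t}\,, \qquad
  N_e = |\{t \in G : e \in A_t\}| \quad (e \in \tilde{E})\,.
\end{align*}
The first lemma disposes of the other steps in the standard way.

\begin{lemma}
\label{lem:good}
$R(n) \leq \mathbb{E}[\hat{R}] + (\pi^2/3 + 1) K L$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality \cite{hoeffding63}, the average of $s$ i.i.d.\ variables in $[0,1]$ is more than $c$ away from its mean with probability at most $2 \exp(-2 s c^2)$. For $c = c_{t-1,s}$, this is $2 (t-1)^{-3}$. By a union bound over $e \in E$ and $1 \leq s \leq t - 1$, a step $t \in \{t_0, \dots, n\}$ fails to be good with probability at most $2 L (t-1)^{-2}$. These probabilities sum to at most $\pi^2 L / 3$. The initialization adds at most $L$ steps, and the gap in any step is at most $K$.
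\end{proof}

The rest of the argument is deterministic. The second lemma adds up the confidence radii.

\begin{lemma}
\label{lem:sum}
$\hat{R} \leq \sum_{e \in \tilde{E}} \sqrt{24 N_e \log n}$.
\end{lemma}
\begin{proof}
Let $t \in G$. Then $0 \leq U_t(e) - \bar{w}(e) \leq 2 c_{n, T_{t-1}(e)}$ for all $e$. Since $f(A_t, U_t) \geq f(A^\ast, U_t)$:
\begin{align}
  \Delta_{A_t}
  \leq f(A_t, U_t - \bar{w}) - f(A^\ast, U_t - \bar{w})
  \leq \sum_{e \in A_t \setminus A^\ast} \big(U_t(e) - \bar{w}(e)\big)
  \leq \sum_{e \in A_t \setminus A^\ast} \sqrt{\frac{6 \log n}{T_{t-1}(e)}}\,.
  \label{eq:step}
\end{align}
If $t$ is the $j$-th good step that uses $e$, then $T_{t-1}(e) \geq j$, because $e$ was recorded in the initialization and in the $j - 1$ earlier such steps. So summing \eqref{eq:step} over $t \in G$ gives:
\begin{align*}
  \hat{R} \leq \sum_{e \in \tilde{E}} \sum_{j=1}^{N_e} \sqrt{\frac{6 \log n}{j}}\,,
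\end{align*}
and the claim follows from $\sum_{j=1}^N j^{-1/2} \leq 2 \sqrt{N}$.
\end{proof}

It remains to notice that the same counts also bound $\hat{R}$ from below.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The set $A_t \setminus A^\ast$ has at most $K$ items, and each of them satisfies $\Delta_{e,\min} \leq \Delta_{A_t}$. Therefore:
\begin{align}
  \sum_{e \in \tilde{E}} \Delta_{e,\min} N_e
  = \sum_{t \in G} \ \sum_{e \in A_t \setminus A^\ast} \Delta_{e,\min}
  \leq K \hat{R}\,.
  \label{eq:count}
\end{align}
By Lemma~\ref{lem:sum}, the Cauchy--Schwarz inequality, and \eqref{eq:count}:
\begin{align}
  \hat{R}^2
  \leq \Bigg(\sum_{e \in \tilde{E}} \frac{24 \log n}{\Delta_{e,\min}}\Bigg)
       \Bigg(\sum_{e \in \tilde{E}} \Delta_{e,\min} N_e\Bigg)
  \leq \Bigg(\sum_{e \in \tilde{E}} \frac{24 \log n}{\Delta_{e,\min}}\Bigg) K \hat{R}\,.
  \label{eq:cs}
\end{align}
Hence $\hat{R} \leq \sum_{e \in \tilde{E}} (24 K / \Delta_{e,\min}) \log n$, and Lemma~\ref{lem:good} completes the proof.
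\end{proof}

The gap-free bound is the same computation with equal weights.

\begin{theorem}
\label{thm:free}
For every instance and every $n \geq 1$, $\combucb$ satisfies:
\begin{align*}
  R(n) \leq 5 \sqrt{K L n \log n} + \left(\frac{\pi^2}{3} + 1\right) K L\,.
\end{align*}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sum} and the Cauchy--Schwarz inequality, $\hat{R}^2 \leq (24 L \log n) \sum_{e \in \tilde{E}} N_e \leq 24 K L n \log n$. Now apply Lemma~\ref{lem:good}.
\end{proof}

If several solutions are optimal, let $A^\ast$ be any of them. Delete from $G$ the steps with $\Delta_{A_t} = 0$, and from $\tilde{E}$ the items that lie in no suboptimal solution. This does not change $\hat{R}$, so Lemma~\ref{lem:good} still holds, and the other three proofs apply verbatim.

\section{Lower Bounds}
\label{sec:lower}

The lower bounds in \cite[Propositions 1 and 2]{kveton15} are already direct reductions, and we only recall them. Let $M = L / K \geq 2$ be an integer, let $\Theta$ consist of $M$ disjoint sets of size $K$, and let all items of a set share one Bernoulli weight. This is an $M$-armed Bernoulli bandit with the regret multiplied by $K$.

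Lai and Robbins \cite{lai85} consider algorithms whose regret is $o(n^a)$ for all $a > 0$ on all Bernoulli bandits. They show that the lower limit of the regret divided by $\log n$ is at least $\sum_{j : \mu_j < \mu^\ast} (\mu^\ast - \mu_j) / \mathrm{kl}(\mu_j, \mu^\ast)$, where $\mu_j$ are the means, $\mu^\ast$ is the largest, and $\mathrm{kl}$ is the Bernoulli relative entropy. Take one mean equal to $1/2$ and the others equal to $1/2 - \Delta/K > 0$. Then $\mathrm{kl}(\mu_j, \mu^\ast) \leq 4 \Delta^2 / K^2$, and so:
\begin{align*}
  \liminf_{n \to \infty} \frac{R(n)}{\log n} \geq \frac{K (L - K)}{4 \Delta}\,.
\end{align*}
On this instance, the coefficient of $\log n$ in Theorem~\ref{thm:gap} is $24 K (L - K) / \Delta$.

The proof of Theorem 5.1 of Auer \etal~\cite{auer02} gives, for any algorithm and any $n$, an $M$-armed Bernoulli bandit with regret at least $\frac{1}{20} \min(\sqrt{M n}, n)$. After scaling, $R(n) \geq \frac{1}{20} \min(\sqrt{K L n}, K n)$.

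\section{Related Work}
\label{sec:related}

Lemma~\ref{lem:good} and inequality \eqref{eq:step} are not new. Together they amount to Lemma 1 of Kveton \etal~\cite{kveton15}, which we have proved again in full. The analysis of Wang and Chen \cite{wang17} starts in the same way. The three proofs differ in what comes after \eqref{eq:step}.

Kveton \etal~\cite{kveton15} introduce two infinite sequences of parameters and one event for each index. They prove by partial summation that these events cover all cases, split each event among the items, sort the solutions that contain each item by their gaps, and bound the resulting sum by a lemma from \cite{kveton14}. The parameters are then optimized numerically. The gap-free bound needs a further split into small and large gaps.

The simplest earlier proof that we know is the \emph{reverse amortization} of Wang and Chen \cite[Appendix B.2]{wang17}, which gives the constant $48$ and also covers nonlinear rewards. Later analyses refine it \cite{liu22} or reduce to it \cite{liu23}. In our notation, the idea is to double \eqref{eq:step} and subtract $\Delta_{A_t}$:
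\begin{align}
  \Delta_{A_t} \leq \sum_{e \in A_t \setminus A^\ast}
  \left(2 \sqrt{\frac{6 \log n}{T_{t-1}(e)}} - \frac{\Delta_{e,\min}}{K}\right).
  \label{eq:amortization}
\end{align}
One then defines a sampling threshold of order $K^2 \Delta_{e,\min}^{-2} \log n$ for each item and a piecewise charge that vanishes beyond it, checks by cases that the charge dominates the summand, and sums the charges up to the threshold. The gap-free bound takes a second pass, with either a tuned cutoff on the gaps or a direct summation of the radii, as in \cite[Appendix B.3.1]{wang17}.

Of all this, we keep only the direct summation, which is Lemma~\ref{lem:sum}. It is the familiar route to $\sqrt{n}$ regret, and \eqref{eq:count} shows that it already contains the tight logarithmic bound. No per-step transformation, threshold, charge, case analysis, or tuned parameter remains. The two proofs are related: using the AM--GM inequality in place of \eqref{eq:cs} leads to a version of \eqref{eq:amortization} summed over time. The saving comes from summing over time before the gaps are used. The smaller constant is incidental, and a careful summation of \eqref{eq:amortization} also attains it.

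We borrow the idea of bounding the regret by a function of itself. Jaksch \etal~\cite{jaksch10} derive logarithmic regret for an optimistic reinforcement learning algorithm by comparing a linear lower bound and a square-root upper bound in a single count, the number of steps in bad episodes. Self-bounding is central to the analysis of algorithms that adapt to both stochastic and adversarial data \cite{gaillard14,wei18,zimmert21}. The closest such work is that of Zimmert \etal~\cite{zimmert19}. They obtain $O(K L (1/\Delta) \log n)$ regret in semi-bandits for a follow-the-regularized-leader algorithm, by weighing the square roots of its sampling probabilities against the gaps. Their result does not concern $\combucb$. We are not aware of an earlier derivation of the theorem of \cite{kveton15} by \eqref{eq:count} and \eqref{eq:cs}.

\section{Extensions}
\label{sec:extensions}

Nothing in this section is needed for Theorems~\ref{thm:gap} and \ref{thm:free}. Its purpose is to show how little the short proof gives away. The factor $K$ in the leading term of Theorem~\ref{thm:gap} enters only in \eqref{eq:count}, and any other way of dividing the gaps among the items can be used there. Call $x \in (0, \infty)^{\tilde{E}}$ a \emph{price vector} if $\sum_{e \in A \setminus A^\ast} x(e) \leq \Delta_A$ for all $A \in \Theta$. Let $H$ be the infimum of $\sum_{e \in \tilde{E}} 1 / x(e)$ over all price vectors.

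\begin{proposition}
\label{prop:prices}
For every instance with a unique optimal solution, $\combucb$ satisfies:
\begin{align*}
  R(n) \leq 24 H \log n + \left(\frac{\pi^2}{3} + 1\right) K L
  \qquad \text{and} \qquad
  \liminf_{n \to \infty} \frac{R(n)}{\log n} \geq 1.5 H\,.
\end{align*}
\end{proposition}
\begin{proof}
For any price vector $x$, the counting in \eqref{eq:count} gives $\sum_e x(e) N_e \leq \hat{R}$. As in \eqref{eq:cs}, it follows that $\hat{R} \leq \sum_e (24 / x(e)) \log n$. Lemma~\ref{lem:good} yields the first claim. The second claim is proved in Appendix~\ref{sec:appendix}.
\end{proof}

So, with the best prices, the argument determines the asymptotic regret of $\combucb$ within a factor of $16$ on every such instance. Theorem~\ref{thm:gap} corresponds to $x(e) = \Delta_{e,\min} / K$.

Better prices exist when $\Theta$ is the set of bases of a matroid. By Brualdi's exchange theorem \cite{brualdi69}, for every basis $A$ there is a bijection $\pi : A \setminus A^\ast \to A^\ast \setminus A$ such that each set $(A^\ast \setminus \{\pi(e)\}) \cup \{e\}$ is a basis. The gaps of these bases sum to $\Delta_A$, so $x(e) = \Delta_{e,\min}$ is a price vector. This recovers the $O(L (1/\Delta) \log n)$ rate for matroids, which was proved by a separate argument in \cite{kveton14}.

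\section{Conclusions}
\label{sec:conclusions}

Both regret bounds of Kveton \etal~\cite{kveton15} follow from one estimate, Lemma~\ref{lem:sum}, by the Cauchy--Schwarz inequality. Bounding the total count by the horizon gives the gap-free bound, and bounding the gap-weighted count by the regret gives the gap-dependent one. We have not tried to optimize the constant $24$, and we leave open how closely an equally short finite-time proof can approach the constant $1.5$ in Proposition~\ref{prop:prices}.

\appendix

\section{Proof of the Lower Bound in Proposition~\ref{prop:prices}}
\label{sec:appendix}

The idea is that when $\combucb$ plays $A^\ast$ in a late step, its overestimates $U_t(e) - \bar{w}(e)$ nearly form a price vector. For ordinary multi-armed bandits, much more precise results on the regret of UCB are known \cite{han24}.

We may assume that $\tilde{E} \neq \emptyset$, since otherwise $H = 0$. Fix $0 < \epsilon < 1/2$. The following two events have probability tending to one as $n \to \infty$.
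\begin{enumerate}
\item[(i)] $|\hat{w}_s(e) - \bar{w}(e)| \leq \epsilon c_{n,s}$ for all $e \in E$ and $s \leq n$. Indeed, by the law of the iterated logarithm \cite{hartman41}, $\sqrt{s} \, |\hat{w}_s(e) - \bar{w}(e)| = O(\sqrt{\log \log s})$ almost surely as $s \to \infty$. So the maximum of this quantity over $s \leq n$ is almost surely $o(\sqrt{\log n})$.
\item[(ii)] $A^\ast$ is played in more than $n/2 + L$ of the first $n$ steps. This follows from Markov's inequality, because the expected number of other steps is at most $R(n) / \Delta = O(\log n)$ by Theorem~\ref{thm:gap}.
\end{enumerate}
Take $n$ so large that $c_{n/2, 1} \geq (1 - \epsilon) c_{n, 1}$ and $2 K c_{n, n/2} \leq \epsilon \Delta$, and suppose that both events happen. Let $t \leq n$ be the last step with $A_t = A^\ast$. By (ii), we have $t \geq t_0$, $t - 1 \geq n/2$, and $T_{t-1}(e) \geq n/2$ for all $e \in A^\ast$. Put $y = U_t - \bar{w}$. By (i), for all $e \in E$:
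\begin{align}
  0 < (1 - 2 \epsilon) \, c_{n, T_{t-1}(e)} \leq y(e) \leq 2 c_{n, T_{t-1}(e)}\,.
  \label{eq:y}
\end{align}
In particular, $\sum_{e \in A^\ast} y(e) \leq \epsilon \Delta$. For every solution $A \neq A^\ast$, the inequality $f(A, U_t) \leq f(A^\ast, U_t)$ now gives:
\begin{align*}
  \sum_{e \in A \setminus A^\ast} y(e) \leq \Delta_A + \sum_{e \in A^\ast \setminus A} y(e) \leq (1 + \epsilon) \Delta_A\,.
\end{align*}
So the restriction of $x = y / (1 + \epsilon)$ to $\tilde{E}$ is a price vector. By \eqref{eq:y}, it satisfies $x(e)^2 \, T_{t-1}(e) \geq 1.5 \rho \log n$, where $\rho = (1 - 2\epsilon)^2 / (1 + \epsilon)^2$. Each item $e$ was chosen at least $T_{t-1}(e)$ times, and therefore:
\begin{align*}
  \sum_{u=1}^n \Delta_{A_u}
  \geq \sum_{e \in \tilde{E}} x(e) \, T_{t-1}(e)
  \geq \sum_{e \in \tilde{E}} \frac{1.5 \rho \log n}{x(e)}
  \geq 1.5 \rho H \log n\,.
\end{align*}
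This holds with probability tending to one, and the left side is always non-negative. It follows that $\liminf_{n \to \infty} R(n) / \log n \geq 1.5 \rho H$. Letting $\epsilon \to 0$ proves the claim. \qed

\end{document}
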